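# On the Exact Rate of Compounding Error in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Which smooth experts can be imitated without errors that grow exponentially in the task horizon $T$? Existing guarantees for deterministic continuous control assume some form of incremental stability. We give a necessary and sufficient condition, which is much weaker. Consider a controllable system and an expert with an invertible $C^2$ closed loop, demonstrated in an ergodic steady state. We show that the action errors of a smooth or randomized imitator distort the distribution of whole trajectories at worst-case exponential rate exactly $\kappa$. Here $\kappa$ is the largest positive Lyapunov exponent along which the demonstrations are singular, or zero if there is none. Compounding is therefore sub-exponential if and only if the expert satisfies *Pesin's entropy formula*. No hyperbolicity or mixing is assumed, and the condition holds for many chaotic experts as well as for stable ones. The same exponent governs sample complexity. For a class with $q$ parameters, unconstrained behavior cloning with injected noise needs $O(q\kappa T)+o(T)$ trajectories. Near every expert with positive entropy and $\kappa>0$, there is a class on which every learner needs $\Omega(q\kappa T)$, even with expert queries and known dynamics.

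## 1 Introduction

An imitation learner fits an expert's actions and is then run in closed loop, where its errors may be amplified. Tu, Robey, Zhang and Matni [1] asked what property of the expert makes this task easy. They introduced incremental gain stability (IGS), which replaces the exponential amplification allowed by Grönwall's inequality with a polynomial one. For sufficiently stable experts they deduced a sample complexity sublinear in $T$.

Stability is a restrictive condition. It excludes every expert whose demonstrations keep branching into different behaviors. It even excludes a periodic gait, because two phases of the gait never converge. This paper locates the boundary between exponential and sub-exponential amplification.

The boundary compares two rates. The positive Lyapunov exponents $\lambda_i^+$ measure how fast the closed loop magnifies small differences. The entropy $h$ measures how fast the demonstrations produce distinguishable behaviors. Ruelle's inequality says that $h\le\sum_i\lambda_i^+$. When equality holds, a magnified error turns one demonstration into another that is equally likely. When it fails, the error takes the system where typical demonstrations do not go.

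**Related Work.**

*Imitation in continuous control:* The guarantees in [1–5] assume incremental stability of the expert, the plant, or a low-level controller. Among these, Block et al. [3] also compare trajectory distributions. Simchowitz et al. [6] construct hard instances in which a small error on clean demonstrations says little about nearby states. We measure error on the imitator's own states, as in [1], or on noisy demonstrations, and we determine the amplification for each given expert. Noise injection comes from DART [7] and is analyzed for stable experts in [4]. Our comparison of two noisy policies is a standard change of measure, in the spirit of [8].

*Chaotic systems:* Park et al. [9] show that a learned model has accurate statistics if the true system is uniformly hyperbolic and its shadowing orbits are typical. Typicality can fail over infinite time [10]. We prove a finite-horizon form of it and characterize when it holds. Stochastic stability of uniformly hyperbolic attractors is classical, for invariant measures [11] and for whole processes [12]. Cowieson and Young [13] relate zero-noise limits to the entropy formula. We know of no earlier characterization of the finite-horizon amplification rate.

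*Methods:* Our proofs rest on Pesin theory [14, 15] and the theorem of Ledrappier, Strelcyn and Young [16, 17]. The boundary value problem of Appendix A is the Lyapunov–Perron approach to shadowing; for shadowing in Pesin theory see Katok [18]. The lower bound adapts the idea of pushing small discs forward onto unstable manifolds, as used in [19, 20].

**Contributions.** We define an exponent $\kappa$ and prove that it is the exact rate of compounding for smooth and for randomized imitators (Theorem 4.2). For imitators with neither property, the exact rate is $\lambda_1^+$. Randomizing the imitator of a deterministic expert can thus give an exponential improvement. The upper bound extends to transient tasks (Theorem 4.4). Finally, we show that $\kappa$ separates sublinear from linear sample complexity for parametric classes, and sub-exponential from exponential sample complexity for $C^2$ classes (Theorems 4.5 and 4.6).

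## 2 Problem Statement

The system is $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $x_0=\xi\sim\mathcal D$. For an expert $\pi_\star$, put
$$f_{\rm cl}(x,u):=f(x,\pi_\star(x)+u),\qquad F(x):=f_{\rm cl}(x,0).$$

**Assumption 2.1 (Regularity).** The maps $f$ and $\pi_\star$ are $C^2$, and $F$ is a diffeomorphism of $\mathbb R^n$. The distribution $\mathcal D$ is supported in a compact set $X$ with $F(X)\subseteq X$.

This assumption is in force throughout. We write $X^+$ for the closed unit neighborhood of $X$ and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes constants independent of $T$.

Policies other than $\pi_\star$ may depend on $t$. Let $\mathbb P^{\pi,\sigma}$ be the law of $(x_0,\dots,x_T)$ under $u_t=\pi(x_t)+\sigma w_t$, where the $w_t$ are independent $N(0,I)$. Write $\mathbb P^\pi=\mathbb P^{\pi,0}$ and $\mathbb P^\star=\mathbb P^{\pi_\star}$. As in [1], the imitation loss along a trajectory $x$ is
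$$\ell(x;\pi_1,\pi_2):=\sum_{t=0}^{T-1}|\pi_1(x_t)-\pi_2(x_t)|.$$

We compare trajectories by the summed distance of [1], but we allow any coupling:
$$\mathsf{disc}^\delta_T(\mathbb P,\mathbb Q):=\min\Big\{r:\text{ some coupling of }\mathbb P,\mathbb Q\text{ has }\Pr\Big(\sum_{t=0}^T|x_t-y_t|>r\Big)\le\delta\Big\}.$$
A small discrepancy means that most rollouts track an expert run from almost the same initial condition, and that these runs occur with the right frequencies. In particular, the means of any 1-Lipschitz trajectory cost with values in $[0,1]$ differ by at most $\mathsf{disc}_T^\delta+\delta$.

Let $A^r$ be the closed $r$-neighborhood of a set of trajectories $A$. Strassen's theorem [21] states that
$$\mathsf{disc}_T^\delta(\mathbb P,\mathbb Q)\le r\iff \mathbb P(A)\le\mathbb Q(A^r)+\delta\ \text{ for all closed }A.\tag{2.1}$$
The triangle inequality holds, with the $\delta$'s adding.

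**Definition 2.2.** We consider three kinds of *imitator with error $\varepsilon$*.

- An *arbitrary* imitator is any measurable rule, possibly history dependent, with $|u_t-\pi_\star(x_t)|\le\varepsilon$.
- A *smooth* imitator plays $\pi_\star+g_t$, where $g_t$ is $C^2$, $\sup|g_t|\le\varepsilon$ and $\sup\|D^2g_t\|\le1$.
- A *dithered* imitator plays $\pi(x_t)+\varepsilon w_t$, where $\pi$ is measurable and $\mathbb E\,\ell(x;\pi,\pi_\star)\le\varepsilon/T$ under $\mathbb P^{\pi,\varepsilon}$.

For each kind, $\mathsf{err}_T^\delta(\varepsilon)$ is the supremum of $\mathsf{disc}_T^\delta(\mathbb P^\star,\mathbb Q)$ over the laws $\mathbb Q$ of such imitators. We want to know how fast this quantity grows relative to $\varepsilon$, and how many trajectories are needed to make the discrepancy small.

## 3 The Compounding Exponent

**Assumption 3.1 (Steady state).** $\mathcal D$ is invariant and ergodic for $F$, and $X$ is its support.

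Let $\lambda_1\ge\dots\ge\lambda_n$ be the Lyapunov exponents of $(F,\mathcal D)$, and let $h$ be its Kolmogorov–Sinai entropy. A *rate* is a number $\chi>0$ that is not an exponent. Given a rate, let $k$ be the number of exponents above it. The following two facts hold on an invariant Borel set $X_0\subseteq X$ of full measure [14, 15, 17].

**(F1)** There are measurable rank-$k$ projections $P(x)$ with $P(Fx)DF(x)=DF(x)P(x)$, and a number $\rho>0$, with the following property. For each $\eta>0$ there is a measurable $K_\eta\ge1$ such that $K_\eta(F^{\pm1}x)\le e^\eta K_\eta(x)$ and, for $j\ge0$,
$$\|DF^j(x)(I-P(x))\|\le K_\eta(x)e^{\chi j},\qquad \|DF^{-j}(x)P(x)\|\le K_\eta(x)e^{-(\chi+\rho)j}.$$

**(F2)** The *leaf*
$$W(x):=\Big\{y:\ \limsup_{j\to\infty}\tfrac1j\log|F^{-j}y-F^{-j}x|\le-\chi\Big\}$$
is an injectively immersed $C^2$ copy of $\mathbb R^k$, tangent at $x$ to the range of $P(x)$. It depends on $\chi$ only through $k$. There is a measurable partition $\zeta$ such that, for almost every $x$, the atom $\zeta(x)$ lies in $W(x)$ and contains a neighborhood of $x$ in $W(x)$.

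The cited results are stated for compact manifolds. They apply here because $F$ agrees, on a ball containing $X$, with a diffeomorphism of the $n$-sphere.

**Definition 3.2 (Compounding exponent).** $\mathcal D$ is *absolutely continuous at rate $\chi$* if its conditional measures on the atoms of $\zeta$ have densities with respect to leaf volume. This is automatic when $k=0$. Otherwise $\mathcal D$ is *singular at rate $\chi$*. Set
$$\kappa:=\inf\{\chi:\ \mathcal D\text{ is absolutely continuous at rate }\chi\}.$$

Thus $0\le\kappa\le\lambda_1^+$, and $\kappa$ is zero or a Lyapunov exponent. By definition, $\mathcal D$ is singular at all rates below $\kappa$. It is absolutely continuous at all rates above $\kappa$ (Remark C.4). For small $\chi$ the leaves are the full unstable manifolds, so the following is a restatement of a known theorem.

**Proposition 3.3 (Ledrappier–Strelcyn [16], Ledrappier–Young [17]).** *Under Assumption 3.1, $\kappa=0$ if and only if Pesin's entropy formula holds:*
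$$h=\sum_{i=1}^n\lambda_i^+.\tag{3.1}$$

### 3.1 Examples

(a) If no exponent is positive, then $\kappa=0$. This covers stable equilibria and stable periodic or quasi-periodic gaits.

(b) If $\mathcal D$ has a density, then $\kappa=0$ by Pesin's theorem [14]. The same holds for the Sinai–Ruelle–Bowen (SRB) measures of Axiom A attractors [22] and of Hénon attractors [23]. These experts can have $\lambda_1>0$, in which case nearby trajectories separate exponentially.

(c) If $\mathcal D$ sits on a saddle orbit, or on a planar hyperbolic horseshoe, then $\kappa=\lambda_1>0$ [22].

(d) Take an expert from (b) with $\lambda_1>0$. Add a coordinate $z\mapsto e^{\lambda}z$, with $0<\lambda<\lambda_1$, that equals zero in all demonstrations. Then $\kappa=\lambda$ lies strictly between $0$ and $\lambda_1$.

## 4 Algorithms and Theoretical Results

The lower bounds require that actions can move the state.

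**Assumption 4.1 (Controllability).** Let $\Phi(\xi,u)$ be the state of $f_{\rm cl}$ at time $N$, started from $\xi$ with inputs $u\in\mathbb R^{dN}$. For some $N$, the derivative $\partial_u\Phi(\xi,0)$ is onto for almost every $\xi$.

**Theorem 4.2 (Exact rate of compounding).** *Suppose Assumption 3.1 holds, and fix $\delta\in(0,1)$. Put $\kappa_*=\kappa$ for smooth and for dithered imitators, and $\kappa_*=\lambda_1^+$ for arbitrary imitators.*

*(a) If $c>\kappa_*$, then $\mathsf{err}_T^\delta(e^{-cT})\le e^{\kappa_*T+o(T)}\,e^{-cT}$.*

*(b) If $0<c<\kappa_*$ and Assumption 4.1 holds, then $\mathsf{err}_T^\delta(e^{-cT})\ge e^{-o(T)}$.*

Say that errors *compound exponentially* if the following quantity is positive:
$$\sup_{c>0}\ \limsup_{T\to\infty}\frac1T\log\frac{\min\{1,\mathsf{err}^\delta_T(e^{-cT})\}}{e^{-cT}}.$$
By Theorem 4.2, its positive part equals $\kappa_*$. Proposition 3.3 then gives our characterization.

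**Corollary 4.3.** *Under Assumptions 3.1 and 4.1, the errors of smooth or dithered imitators compound exponentially if and only if $h<\sum_i\lambda_i^+$. The errors of arbitrary imitators compound exponentially if and only if $\lambda_1>0$.*

**Transient tasks.** The upper bound does not need a steady state. Call $\xi$ *regular* if there are a basis $b_i$, with dual basis of row vectors $b_i^*$, and numbers $\lambda_i$ such that
$$\tfrac1t\log|DF^t(\xi)b_i|\to\lambda_i,\qquad \tfrac1t\log|b_i^*DF^t(\xi)^{-1}|\to-\lambda_i .$$
This is the usual notion of forward Lyapunov regularity [14]. It places no restriction on the signs of the exponents.

**Theorem 4.4.** *In place of Assumption 3.1, suppose that $\mathcal D$ has a density and that almost every $\xi$ is regular. Then Theorem 4.2(a) for smooth and dithered imitators, and Theorem 4.5 below, hold with $\kappa=0$.*

**Dithered behavior cloning.** The following algorithm uses no model, no stability constraint and no adaptive queries.

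> **Algorithm 1.** *Input:* a class $\Pi$, a noise level $\sigma$, a budget $m$, and a demonstrator $\pi_d\in\Pi$.
> 1. Draw $m$ trajectories from $\mathbb P^{\pi_d,\sigma}$, recording the labels $\pi_d(x_t)$.
> 2. Choose any $\hat\pi\in\Pi$ that reproduces the labels.
> 3. Deploy $u_t=\hat\pi(x_t)+\sigma w_t$.

Let $\mathcal N(r)$ be the $r$-covering number of $\Pi$ in the supremum norm over $X^+$ and $t<T$.

**Theorem 4.5 (Sample complexity).** *Suppose Assumption 3.1 holds. Fix $\delta\in(0,1)$ and $0<\alpha<c-\kappa$, and set $\sigma=e^{-cT}$. For all large $T$, the following holds for every class $\Pi$, every $\delta'\in(0,1)$, and every $\pi_d\in\Pi$ with $\|\pi_d-\pi_\star\|_{C^1}\le e^{-cT}$. If*
$$m\ge\frac4\delta\Big(\log\mathcal N\Big(\frac{\delta\sigma}{6T}\Big)+\log\frac1{\delta'}\Big),$$
*then with probability at least $1-\delta'$, Algorithm 1 achieves $\mathsf{disc}_T^\delta(\mathbb P^{\pi_d},\mathbb P^{\hat\pi,\sigma})\le e^{-\alpha T}$.*

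The main case is $\pi_d=\pi_\star$. Suppose, as in [1], that $\Pi$ is parametrized by the unit ball of $\mathbb R^q$ and is $L_\pi$-Lipschitz in the parameter, with $L_\pi\ge1$. Then $\mathcal N(r)\le(1+2L_\pi/r)^q$, so it suffices that
$$m\gtrsim\delta^{-1}\big(qcT+q\log(L_\pi T/\delta)+\log(1/\delta')\big).$$
Letting $c\downarrow\kappa$, we see that $O(q\kappa T/\delta)+o(T)$ trajectories achieve any prescribed accuracy $e^{-o(T)}$. Every expert satisfying (3.1) therefore has sample complexity sublinear in $T$.

Uniform hyperbolicity makes the bounds polynomial. For the SRB measure of an Axiom A attractor, Proposition B.1 applies with $\chi=0$ and $\bar K=T$. Noise of level $\sigma=o(T^{-13})$ then causes discrepancy $O(T^9\sigma)$.

### 4.1 Necessity of the Entropy Formula

Consider a learner that knows $f$, $\mathcal D$ and $\Pi$, and obtains the demonstrator's labels along $m$ adaptively chosen state sequences. It may output any trajectory law $\mathbb Q$. This model includes DAgger and the algorithms of [1]. The learner *fails* if, for some $\pi_d\in\Pi$, with probability at least $1/2$,
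$$\mathsf{disc}_T^{1/10}(\mathbb P^{\pi_d},\mathbb Q)>e^{-\alpha T}.$$

**Theorem 4.6.** *Suppose Assumptions 3.1 and 4.1 hold, and $0<h<\sum_i\lambda_i^+$. There is $a'>0$ such that the following holds for every $\alpha>0$, every $q\ge1$, and all large $T$.*

*(a) There is a class $\Pi=\{\pi_\star+g_t(\cdot,\theta):\theta\in\mathbb R^q,\ |\theta|\le1\}$ containing $\pi_\star$ on which every learner with $m\le q\kappa T/(40N)$ fails. The $C^2$ norm of $g_t$ in $(x,\theta)$ is at most $e^{-\kappa T/10}$.*

*(b) On the class $\{\pi_\star+g_t:\|g_t\|_{C^2}\le e^{-\kappa T/2}\}$, every learner with $m\le e^{a'T}/(10N)$ fails.*

To compare with Theorem 4.5, ask for a guarantee that is uniform over demonstrators exponentially close to $\pi_\star$, and let $\alpha\downarrow0$. For parametric classes, the required ratio $m/T$ tends to zero under (3.1) and stays bounded below otherwise. For $C^2$ balls, $\log\mathcal N(r)\lesssim Tr^{-n/2}$, so the same dichotomy holds for $(\log m)/T$. A hypothesis such as $h>0$ is needed: if $\mathcal D$ is a point mass, one demonstration reveals the whole law.

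## 5 Conclusions and Future Work

For smooth or randomized imitators, instability causes exponential compounding only along directions in which the demonstrations are singular. Pesin's formula says that there are no such unstable directions, and $\kappa$ gives the exact rate when there are.

The results are asymptotic, and the $o(T)$ terms are not effective for a general expert. The lower bounds for smooth and dithered imitators give discrepancy $e^{-o(T)}$. This settles the exponential rate, but does not show that the discrepancy stays above a constant. It would also be useful to treat non-invertible and hybrid closed loops, such as those with contacts.

## References

[1] S. Tu, A. Robey, T. Zhang, N. Matni. On the sample complexity of stability constrained imitation learning. arXiv:2102.09161.

[2] D. Pfrommer, T. T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. arXiv:2205.14812.

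[3] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, R. Tedrake. Provable guarantees for generative behavior cloning. arXiv:2307.14619.

[4] T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

[5] H. Cao, T. Xie. Understanding behavior cloning with action quantization. arXiv:2603.20538.

[6] M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.

[7] M. Laskey, J. Lee, R. Fox, A. Dragan, K. Goldberg. DART: Noise injection for robust imitation learning. CoRL, 2017.

[8] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? arXiv:2407.15007.

[9] J. Park, N. Yang, N. Chandramoorthy. When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311.

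[10] N. Chandramoorthy, Q. Wang. On the probability of finding nonphysical solutions through shadowing. J. Comput. Phys., 2021.

[11] L.-S. Young. Stochastic stability of hyperbolic attractors. Ergodic Theory Dynam. Systems, 1986.

[12] D. Ornstein, B. Weiss. Statistical properties of chaotic systems. Bull. Amer. Math. Soc., 1991.

[13] W. Cowieson, L.-S. Young. SRB measures as zero-noise limits. Ergodic Theory Dynam. Systems, 2005.

[14] L. Barreira, Ya. Pesin. *Nonuniform Hyperbolicity*. Cambridge University Press, 2007.

[15] D. Ruelle. Ergodic theory of differentiable dynamical systems. Publ. Math. IHÉS, 1979.

[16] F. Ledrappier, J.-M. Strelcyn. A proof of the estimation from below in Pesin's entropy formula. Ergodic Theory Dynam. Systems, 1982.

[17] F. Ledrappier, L.-S. Young. The metric entropy of diffeomorphisms, I and II. Ann. of Math., 1985.

[18] A. Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. Publ. Math. IHÉS, 1980.

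[19] M. Tsujii. Regular points for ergodic Sinai measures. Trans. Amer. Math. Soc., 1991.

[20] A. Blumenthal, L.-S. Young. Equivalence of physical and SRB measures in random dynamical systems. arXiv:1812.07144.

[21] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

[22] R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.

[23] M. Benedicks, L.-S. Young. Sinai–Bowen–Ruelle measures for certain Hénon maps. Invent. Math., 1993.

## A Preliminaries

Incremental gain bounds the response of an initial value problem. We instead let $k$ coordinates of the initial state move, and prescribe $k$ coordinates of the final state.

Fix $\chi\ge0$ and weights $\omega_t=e^{\chi(T-t)}$. Take invertible matrices $A_0,\dots,A_{T-1}$, and write $A_{t,s}$ for the transition matrix from time $s$ to time $t$, in either order. Take linear maps $J:\mathbb R^k\to\mathbb R^n$ and $H:\mathbb R^n\to\mathbb R^k$. For $\mathbf v=(z,v_0,\dots,v_T)$, define
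$$\|\mathbf v\|=\max\{\omega_0|z|,\ \max_t\omega_t|v_t|\},\qquad \mathcal L\mathbf v=\big(v_0-Jz,\ (v_t-A_{t-1}v_{t-1})_{t=1}^T,\ Hv_T\big).$$
We say that $\mathcal L$ has *gains* $(\Gamma_t)$ if it is invertible and
$$\|\mathcal L^{-1}(r_0,\dots,r_T,b)\|\le\Gamma_T|b|+\sum_t\Gamma_t\omega_t|r_t|.$$
When $k=0$, the space $\mathbb R^k$ is a point of unit volume and empty determinants equal one.

Projections $P_t$ are *invariant* if $P_{t+1}A_t=A_tP_t$. We use bounds of the following form, with $K_s\ge1$:
$$\|A_{t,s}(I-P_s)\|\le K_se^{\chi(t-s)}\quad(t\ge s),\qquad \|A_{t,s}P_s\|\le K_se^{\chi(t-s)}\quad(t\le s).\tag{A.1}$$

**Proposition A.1.** *Let invariant rank-$k$ projections satisfy (A.1), with $\operatorname{range}P_0=\operatorname{range}J$. Let $B\ge1$ bound the norms of $H$, of the inverse of $H|_{\operatorname{range}P_T}$, and of the inverse of $J$ on its range. Then $\mathcal L$ has gains $\Gamma_s=2B^3K_TK_s$.*

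*Proof.* Put $\Sigma=\sum_sK_s\omega_s|r_s|$ and
$$p_t=\sum_{s\le t}A_{t,s}(I-P_s)r_s-\sum_{s>t}A_{t,s}P_sr_s.$$
Then $p_t-A_{t-1}p_{t-1}=r_t$, and $p_0-r_0=-\sum_{s\ge0}A_{0,s}P_sr_s$ lies in the range of $J$. Both $\omega_t|p_t|$ and $\omega_0|p_0-r_0|$ are at most $\Sigma$.

Choose $y\in\operatorname{range}P_T$ with $Hy=b-Hp_T$, so that $|y|\le B|b|+B^2\Sigma$. Set $v_t=p_t+A_{t,T}y$ and $z=J^{-1}(v_0-r_0)$. This solves the system, and $\omega_t|A_{t,T}y|\le K_T|y|$ gives the stated bound. Finally, $\mathcal L$ is onto between spaces of equal dimension, so it is invertible. ∎

**Proposition A.2.** *Let invariant projections satisfy (A.1), with an extra factor $e^{-\rho(s-t)}$ in the second bound for some $\rho\ge0$. Let $P_t'$ be invariant projections with the same kernels. Then for all $s,t$,*
$$\|A_{t,s}(P_s'-P_s)\|\le\|P_0'\|K_0K_se^{-\rho s}e^{\chi(t-s)}.$$
*Hence $P'_t$ satisfies (A.1) with constants $K_s(1+\|P_0'\|K_0e^{-\rho s})$.*

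*Proof.* Equality of the kernels gives $P_0'-P_0=(I-P_0)P_0'P_0$. The matrix in question is therefore $A_{t,0}(I-P_0)\,P_0'\,A_{0,s}P_s$. Bound each of the three factors. ∎

For the nonlinear problem, let $\psi$ and $F_0,\dots,F_{T-1}$ be $C^1$ maps. Define
$$y_0(z)=\psi(z),\qquad y_{t+1}(z)=F_t(y_t(z)),\qquad Y(z)=Hy_T(z).$$
Fix a reference $(\bar z,\bar x_0,\dots,\bar x_T)$, with defects $r_0=\psi(\bar z)-\bar x_0$ and $r_t=F_{t-1}(\bar x_{t-1})-\bar x_t$. Its *tube* of radius $R$ is the open set
$$\mathcal T=\{z:\ \omega_0|z-\bar z|<R,\ \ \omega_t|y_t(z)-\bar x_t|<R\text{ for all }t\}.$$

**Proposition A.3.** *Let $\mathcal L$ have gains $(\Gamma_t)$. Suppose that, whenever $\|\mathbf v\|\le R$,*
$$\|D\psi(\bar z+z)-J\|\le e_0,\qquad \|DF_{t-1}(\bar x_{t-1}+v_{t-1})-A_{t-1}\|\le e_t\quad(t\ge1),$$
*and that $\beta:=\sum_t\Gamma_te_t\le1/2$. Then:*

*(i) $Y$ is injective on $\mathcal T$, and there $e^{-2n\beta}\le|\det DY|/|\det\mathcal L|\le e^{2n\beta}$.*

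*(ii) $Y(\mathcal T)$ contains $H\bar x_T+b$ whenever $\Gamma_T|b|+\sum_t\Gamma_t\omega_t|r_t|<R/2$.*

*Proof.* Define
$$\mathcal M(\mathbf v)=\big(\bar x_0+v_0-\psi(\bar z+z),\ (\bar x_t+v_t-F_{t-1}(\bar x_{t-1}+v_{t-1}))_{t=1}^T,\ Hv_T\big).$$
On the ball $\|\mathbf v\|\le R$ we have $\mathcal L^{-1}D\mathcal M=I+E$ with $E=\sum_tE_t$, where $E_t$ comes from the $t$-th block row. It has rank at most $n$, and norm at most $\Gamma_te_t$ because $\omega_t\le\omega_{t-1}$.

Thus $\mathbf v\mapsto\mathbf v-\mathcal L^{-1}(\mathcal M(\mathbf v)-(0,b))$ is $\frac12$-Lipschitz on the ball. Its fixed points in the open ball correspond exactly to the points of $\mathcal T$ where $Y=H\bar x_T+b$. This proves injectivity. Under the hypothesis of (ii), the map moves $0$ by less than $R/2$. It therefore preserves the ball and has a fixed point of norm less than $R$.

At a point that represents an orbit, block elimination gives $|\det D\mathcal M|=|\det DY|$. An operator of rank at most $n$ has trace at most $n$ times its norm in absolute value. Hence, for $0\le s\le1$,
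$$\Big|\frac{d}{ds}\log|\det(I+sE)|\Big|=\Big|\sum_t\operatorname{tr}\big((I+sE)^{-1}E_t\big)\Big|\le2n\beta.$$
Integrating in $s$ completes the proof of (i). ∎

## B Proofs of the Upper Bounds

### B.1 Transporting the Demonstrations

**Proposition B.1.** *Fix $\chi\ge0$ and a sequence $\bar K=\bar K(T)\ge T$. Suppose that $\mathcal D$ is a mixture of measures $\psi_*(p\,dz)$, where $\psi$ is a $C^2$ immersion of a ball $U\subset\mathbb R^k$ with bounded second derivative, and $p$ is a probability density. Suppose that, for $p$-almost every $z$, the matrices $A_t=DF(F^t\psi(z))$ have invariant projections such that:*

- *$\operatorname{range}P_0=\operatorname{range}D\psi(z)$;*
- *(A.1) holds on $[0,T]$ with $K_s=\bar K$, for all large $T$.*

*Let $\varepsilon_T,\varepsilon_T'>0$ satisfy $\bar K^{12}(e^{\chi T}\varepsilon_T+\varepsilon_T')\to0$. Let $\mathbb Q$ be the trajectory law, started from $\mathcal D$, of any $C^1$ maps $F_t$ with $|F_t-F|\le\varepsilon_T$ and $\|DF_t-DF\|\le\varepsilon'_T$ on $X^+$. Then for each $\delta>0$ and all large $T$, uniformly in these maps,*
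$$\mathsf{disc}_T^\delta(\mathbb P^\star,\mathbb Q)\le r_T:=\bar K^8e^{\chi T}\varepsilon_T.$$

*Proof.* For each $T$, choose any admissible maps and any closed set of trajectories $\mathcal A_T$. By (2.1), it suffices to show that
$$\limsup_{T}\big[\mathbb P^\star(\mathcal A_T)-\mathbb Q(\mathcal A_T^{r_T})\big]\le0.$$
This property passes to mixtures by Fatou's lemma, so we may assume $\mathcal D=\psi_*(p\,dz)$.

*Choice of $H$.* Let $\mathcal L(z)$ be built from $A_t=DF(F^t\psi(z))$, $J=D\psi(z)$ and $H$. Let $Z_T$ be the set of $z$ such that $\psi(z)\in X$, $\operatorname{dist}(z,\partial U)\ge1/T$, and $\mathcal L(z)$ has gains $2\bar K^5$.

Draw $H$ with independent standard Gaussian entries. Its restriction to any fixed $k$-dimensional subspace is a Gaussian $k\times k$ matrix. So for almost every $z$, Proposition A.1 applies with $B=T$, with probability tending to one. By Fubini's theorem, we can fix $H=H(T)$ with $\int_{Z_T}p\to1$.

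*The transport map.* Put $R=16\bar K^6e^{\chi T}\varepsilon_T$. For $z\in Z_T$, use $z$ and its expert orbit as the reference. Proposition A.3 applies with any radius up to $2R$, both to the constant sequence $F$ and to $(F_t)$. Indeed $R=o(1/T)$ and $e_t\le C(R+\varepsilon_T')$, so
$$\beta\le C\bar K^{12}(e^{\chi T}\varepsilon_T+\varepsilon_T')\to0.$$
Write $Y$ and $\hat Y$ for the two terminal maps. The weighted defects of $(F_t)$ sum to at most $2\bar K^6e^{\chi T}\varepsilon_T<R/2$. Hence the perturbed tube of radius $R$ contains a unique point $S(z)$ with $\hat Y(S(z))=Y(z)$. Its perturbed trajectory is within summed distance $(T+1)R\le r_T$ of the expert trajectory of $z$.

The map $S$ is injective on $Z_T$. Indeed, suppose $S(z_1)=S(z_2)$. Then $z_2$ lies in the unperturbed tube of radius $2R$ about $z_1$, and $Y(z_1)=Y(z_2)$. So $z_1=z_2$.

Since tubes are defined by strict inequalities, $S$ agrees near each point of $Z_T$ with the local diffeomorphism $\hat Y^{-1}\circ Y$. By Proposition A.3(i), its Jacobian is at least $e^{-4n\beta}$ in absolute value.

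*Comparison of the measures.* Fix $\tau>0$ and a continuous $\tilde p\ge0$, compactly supported in $U$, with $\|p-\tilde p\|_{L^1}\le\tau$. Let $Z'$ be the set of $z\in Z_T$ whose expert trajectory lies in $\mathcal A_T$. Then
$$\mathbb Q(\mathcal A_T^{r_T})\ge\int_{S(Z')}p\ \ge\ e^{-4n\beta}\int_{Z'}\tilde p(S(z))\,dz-\tau\ \ge\ \mathbb P^\star(\mathcal A_T)-2\tau-o(1).$$
The last step uses $|S(z)-z|\le R\to0$, the uniform continuity of $\tilde p$, and $\int_{Z_T}p\to1$. Let $\tau\downarrow0$. ∎

**Proposition B.2.** *For measurable policies $\pi_1,\pi_2$ and $\sigma,\tau>0$,*
$$\mathrm{TV}(\mathbb P^{\pi_1,\sigma},\mathbb P^{\pi_2,\sigma})\le\frac{\tau}{2\sigma}+\mathbb P^{\pi_1,\sigma}\big(\ell(x;\pi_1,\pi_2)>\tau\big).$$

*Proof.* Start both systems at the same state, and couple their actions maximally for as long as they agree. At a common state $x_t$, the actions differ with probability at most $|\pi_1(x_t)-\pi_2(x_t)|/(2\sigma)$. Consider the event that the first disagreement occurs while the running loss, including the current step, is at most $\tau$. Summing over $t$ bounds its probability by $\tau/(2\sigma)$. Any other disagreement forces $\ell>\tau$ on the first trajectory. ∎

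### B.2 Proof of Theorem 4.2(a) and Theorem 4.4

Choose a rate $\chi<c$, arbitrarily close to $\kappa$, at which $\mathcal D$ is absolutely continuous. Disintegrate $\mathcal D$ along $\zeta$ and cover each leaf by countably many charts. By (F1) and (F2), the hypothesis of Proposition B.1 holds with $\bar K=\max\{T,e^{2\eta T}\}$, for every $\eta>0$. Put $\varepsilon=e^{-cT}$.

*Smooth imitators.* Taylor's theorem with step $2\sqrt\varepsilon$ gives $\|Dg_t\|\le2\sqrt\varepsilon$. So $F_t(x)=f_{\rm cl}(x,g_t(x))$ is admissible with $\varepsilon_T=C\varepsilon$ and $\varepsilon_T'=C\sqrt\varepsilon$, once $\eta$ is small. The discrepancy is at most $Ce^{(\chi+16\eta)T}\varepsilon$. Let $\eta\downarrow0$ and $\chi\downarrow\kappa$.

*Dithered imitators.* With probability tending to one, $\max_t|w_t|\le T$. Given such noise, $F_t=f_{\rm cl}(\cdot,\varepsilon w_t)$ is admissible with $\varepsilon_T=\varepsilon_T'=CT\varepsilon$. Averaging (2.1) over the noise proves the bound for $\mathbb P^{\pi_\star,\varepsilon}$, for every $\delta>0$. For a general dithered imitator $\pi$, apply Proposition B.2 with $\tau=\varepsilon/\sqrt T$. Markov's inequality gives $\mathrm{TV}(\mathbb P^{\pi,\varepsilon},\mathbb P^{\pi_\star,\varepsilon})\le2/\sqrt T$, which is absorbed in $\delta$.

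*Arbitrary imitators.* Take $\chi\in(\lambda_1^+,c)$, so that $k=0$. Suppose $K_\eta(\xi)\le e^{\eta T}$, an event whose probability tends to one. Apply Propositions A.1 and A.3 with $\varepsilon_T=\varepsilon_T'=C\varepsilon$ and $R$ as in the proof of Proposition B.1. They keep the trajectory from $\xi$ within $R$ of the expert's, for every input sequence bounded by $\varepsilon$. This includes the sequence that the imitator produces. Let $\eta\downarrow0$ and $\chi\downarrow\lambda_1^+$.

*Transient tasks.* For a regular $\xi$, put $P_0=\sum_{\lambda_i>0}b_ib_i^*$. The two matrices in (A.1) are sums of terms $(DF^tb_i)(b_i^*(DF^s)^{-1})$, of norm $e^{\lambda_i(t-s)+o(T)}$ uniformly in $s,t\le T$. So (A.1) holds with $\chi=0$ and constants $e^{o(T)}$.

By Proposition A.2, this remains true when the range of $P_0$ is replaced by a coordinate subspace complementary to its kernel. That kernel consists of the vectors with nonpositive exponent, so it is measurable in $\xi$. Partition the initial conditions according to a choice of coordinate subspace, and disintegrate each part along the translates of its subspace. This verifies the hypothesis of Proposition B.1 with $\chi=0$ and the same $\bar K$. The arguments for smooth and dithered imitators, and the proof below, use nothing else about $\mathcal D$. ∎

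### B.3 Proof of Theorem 4.5

When $\max_t|w_t|\le T$, the closed loops of $\pi_d$ with and without noise are both within $CTe^{-cT}$ of $F$ in $C^1(X^+)$. As in Section B.2, each of $\mathbb P^{\pi_d}$ and $\mathbb P^{\pi_d,\sigma}$ is then within $\mathsf{disc}_T^{\delta/8}$-distance $e^{-\alpha T}/2$ of $\mathbb P^\star$. Hence
$$\mathsf{disc}_T^{\delta/4}(\mathbb P^{\pi_d},\mathbb P^{\pi_d,\sigma})\le e^{-\alpha T},\tag{B.1}$$
and a demonstration leaves $X^+$ with probability at most $\delta/8$.

Let $\tau=\delta\sigma/2$, and let $\ell^+(\pi)$ be the loss against $\pi_d$, counting only states in $X^+$. Fix a minimal $\tau/(3T)$-net of $\Pi$. Call a net element $\pi'$ bad if $\mathbb P^{\pi_d,\sigma}(\ell^+(\pi')>2\tau/3)>\delta/4$. A bad element has $\ell^+\le\tau/3$ on all $m$ demonstrations with probability at most $e^{-\delta m/4}$. By a union bound, with probability at least $1-\delta'$ no bad element does so.

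The net element nearest to $\hat\pi$ has $\ell^+\le\tau/3$ on all demonstrations, so it is not bad. Therefore $\mathbb P^{\pi_d,\sigma}(\ell^+(\hat\pi)>\tau)\le\delta/4$. Proposition B.2 gives $\mathrm{TV}(\mathbb P^{\pi_d,\sigma},\mathbb P^{\hat\pi,\sigma})\le3\delta/4$. Combine this with (B.1). ∎

## C Proofs of the Lower Bounds

Assumptions 3.1 and 4.1 hold throughout this appendix.

### C.1 Singular Leaves and Steering

**Proposition C.1.** *If $\mathcal D$ is singular at rate $\chi$, then some Borel set $Z\subseteq X_0$ of full measure meets every leaf in a set of zero leaf volume.*

*Proof.* Consider the $\sigma$-finite measure $\nu(A)=\int\operatorname{vol}_{W(x)}(A\cap\zeta(x))\,d\mathcal D(x)$. If $\mathcal D\ll\nu$, uniqueness of disintegration makes $d\mathcal D/d\nu$ a density for the conditional measures, contrary to the hypothesis. So some Borel set $Z_0$ has $\mathcal D(Z_0)>0=\nu(Z_0)$.

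Remove a null set so that each $x\in Z_0$ lies in $X_0$, and its atom has nonempty interior in $W(x)$ and meets $Z_0$ in zero volume. A leaf contains only countably many such atoms, so $Z_0$ is null in every leaf. The same holds for $Z=\bigcup_{t\in\mathbb Z}F^tZ_0$, which has full measure by ergodicity. ∎

Fix a rate $\chi$ with $k\ge1$. Choose a linear isometry $V:\mathbb R^k\to\mathbb R^{dN}$ and a linear map $H:\mathbb R^n\to\mathbb R^k$ such that, for almost every $\xi$:

- $J(\xi):=\partial_u\Phi(\xi,0)V$ has range complementary to $\ker P(F^N\xi)$;
- $H$ is injective on the range of $P(\xi)$.

For almost every fixed $\xi$, almost all $V$ and $H$ have these properties. Fubini's theorem therefore provides one choice that works for almost every $\xi$. Let $\mathcal L_T(\xi)$ be the operator of Appendix A on the time interval $[N,T]$, built from $J(\xi)$, $A_t=DF(F^t\xi)$ and $H$.

**Proposition C.2.** *For $\delta>0$ and $0<\eta<\rho$, there is a constant $\Gamma$ with the following property. For all large $T$, there is a compact $G_T\subseteq X$ with $\mathcal D(G_T)\ge1-\delta$ on which $\mathcal L_T(\xi)$ has gains $\Gamma e^{2\eta(T-t)}$.*

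*Proof.* Let $P_t=P(F^t\xi)$, and let $P_t'$ be the invariant projections with the same kernels and with $\operatorname{range}P_N'=\operatorname{range}J(\xi)$. Choose $B\ge1$ which, outside a set of measure $\delta/2$, bounds
$$\|H\|,\quad\|J(\xi)^{-1}\|,\quad\|P_N'\|,\quad K_\eta(F^T\xi),\quad\|(H|_{\operatorname{range}P_T})^{-1}\|.$$
Since $\mathcal D$ is invariant, $B$ does not depend on $T$. By (F1), we may take $K_s=Be^{\eta(T-s)}$ in Proposition A.2. It gives (A.1) for $P'_t$ with constants
$$K_s\big(1+B^2e^{\eta(T-N)-\rho(s-N)}\big)\le2B^3e^{2\eta(T-s)}.$$
It also gives $\|P_T'-P_T\|\le B^3e^{(\eta-\rho)(T-N)}\to0$. So for large $T$, the inverse of $H$ on $\operatorname{range}P_T'$ has norm at most $2B$. Apply Proposition A.1 and pass to a compact subset. ∎

Let $C_0$ be a Lipschitz constant for the derivatives of $\Phi$ and $f_{\rm cl}$, over states within distance $2$ of $X$ and inputs of norm at most $2$. Given $\Gamma$ and $\eta<\chi/2$, choose $R\in(0,1)$ and $s>0$ such that
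$$\Gamma C_0R\sum_{j\ge0}e^{(2\eta-\chi)j}\le\frac14,\qquad s\sqrt k<\frac R{2\Gamma}.\tag{C.1}$$
These constants do not depend on $T$.

### C.2 Noise Leaves the Demonstrations

**Proposition C.3.** *Suppose $\mathcal D$ is singular at rate $\chi$. Fix $0<c<\chi$ and $\alpha,\delta>0$, and put $\sigma=e^{-cT}$. For all large $T$, there is a compact $\Xi_T\subseteq X$ with $\mathcal D(\Xi_T)\ge1-\delta$ and the following property.*

*Fix any $\xi\in X$ and any inputs $u_N,\dots,u_{T-1}$ of norm at most $T\sigma$. Draw $u=(u_0,\dots,u_{N-1})\sim N(0,\sigma^2I)$, and let $y$ be the resulting trajectory of $f_{\rm cl}$. Then*
$$\Pr\Big(\exists\,\xi'\in\Xi_T:\ \max_{0\le t\le T}|y_t-F^t\xi'|\le e^{-\alpha T}\Big)\le\delta.$$

*Proof.* Take $0<2\eta<\min\{\rho,c,\alpha\}$. Obtain $\Gamma$ and $G_T$ from Proposition C.2 with $\delta/3$, and then $R$ and $s$ from (C.1).

*Step 1: typical endpoints occupy little volume.* Choose a compact subset $\Omega$ of the set in Proposition C.1, with $\mathcal D(\Omega)\ge1-\delta/3$. For $x\in\Omega$ and $j\ge1$, let $\mathcal Y_j(x)$ be the set of $p\in\mathbb R^k$ for which some $x'\in\Omega$ satisfies
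$$|p-Hx'|\le1/j,\qquad|F^{-i}x'-F^{-i}x|\le Re^{-\chi i}+1/j\quad(0\le i\le j).$$
These sets are compact and decrease in $j$. Their graphs over $\Omega$ are compact, so their volumes are measurable in $x$.

By compactness and the definition of $W(x)$, the intersection $\bigcap_j\mathcal Y_j(x)$ lies in $H(\Omega\cap W(x))$, which is Lebesgue null. Thus $\operatorname{Leb}\mathcal Y_j(x)\to0$ for each $x\in\Omega$. Fix $j$ and a compact $\Omega'\subseteq\Omega$, of measure at least $1-2\delta/3$, such that
$$\operatorname{Leb}\mathcal Y_j(x)\le\frac{\delta s^k}{4e^{2n}}\qquad(x\in\Omega').\tag{C.2}$$
Set $\Xi_T=G_T\cap F^{-T}\Omega'$.

*Step 2: the noise fills whole cubes.* Write $u=u^\perp+Vz$, with $u^\perp$ orthogonal to the range of $V$. Condition on $u^\perp$, and assume $|u^\perp|\le T\sigma$. Then $z\sim N(0,\sigma^2I_k)$. Put
$$\psi(z)=\Phi(\xi,u^\perp+Vz),\qquad F_t=f_{\rm cl}(\cdot,u_t)\ \ (t\ge N),\qquad Y(z)=Hy_T(z).$$
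Call $z$ *close* if $|z|\le T\sigma$ and the event in the proposition occurs. The close points form a compact set.

Let $\bar z$ be close, with witness $\xi'$. Apply Proposition A.3 on $[N,T]$, using the operator $\mathcal L_T(\xi')$ and the reference orbit $y(\bar z)$. This reference has no defects, and we may take
$$e_t=C_0\big(e^{-\alpha T}+2T\sigma+Re^{-\chi(T-t)}\big).$$
By (C.1) and the choice of $\eta$, we get $\beta\le1/4+o(1)\le1/2$. So $Y$ maps the tube $\mathcal T(\bar z)$ diffeomorphically onto a set containing the open ball of radius $R/(2\Gamma)$ about $Y(\bar z)$. Its Jacobian varies on the tube by a factor of at most $e^{2n}$.

Tile $\mathbb R^k$ by open cubes of side $s$. Since $Y$ is a local diffeomorphism at close points, those mapped to cube boundaries form a null set. For any other close $\bar z$, let $Q$ be the cube containing $Y(\bar z)$, and put
$$\mathcal V(\bar z)=\mathcal T(\bar z)\cap Y^{-1}(Q).$$
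This set is open and connected. It is also closed in $Y^{-1}(Q)$, because $\mathcal T(\bar z)\cap Y^{-1}(\overline Q)$ is compact. So it is a connected component of $Y^{-1}(Q)$. Consequently any two of the sets $\mathcal V(\bar z)$ are equal or disjoint, and there are countably many.

The diameter of $\mathcal V(\bar z)$ is at most $2Re^{-\chi(T-N)}$, which is $o(\sigma/T)$ because $\chi>c$. The Gaussian density therefore varies on it by a factor of at most $2$. Conditionally on $z\in\mathcal V(\bar z)$, the point $Y(z)$ has density at most $2e^{2n}s^{-k}$.

*Step 3: few points of each cube are close.* Let $z\in\mathcal V(\bar z)$ be close, with witness $\xi''$. Put $x=F^T\xi'$ and $x'=F^T\xi''$, both of which lie in $\Omega'$. For $0\le i\le T-N$, the definition of the tube gives
$$|F^{-i}x'-F^{-i}x|\le Re^{-\chi i}+2e^{-\alpha T}.$$
Also $|Y(z)-Hx'|\le\|H\|e^{-\alpha T}$. Hence $Y(z)\in\mathcal Y_j(x)$ for large $T$.

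By (C.2), the conditional probability of being close, given $\mathcal V(\bar z)$, is at most $\delta/2$. Sum over the disjoint sets $\mathcal V(\bar z)$, and add $\Pr(|u|>T\sigma)=o(1)$. ∎

**Remark C.4.** Suppose $\mathcal D$ were absolutely continuous at a rate $\chi_1$ and singular at a rate $\chi_2>\chi_1$. Take the controllable system $f_{\rm cl}(x,u)=F(x)+u$ and $c\in(\chi_1,\chi_2)$. Then Proposition C.3 would contradict Section B.2. So $\mathcal D$ is absolutely continuous at every rate above $\kappa$.

### C.3 Proof of Theorem 4.2(b)

Choose $\delta_1>0$ with $3\delta_1<1-\delta$.

*Dithered imitators.* Take a rate $\chi\in(c,\kappa)$ and any $\alpha>0$. Apply Proposition C.3 with $\delta_1$. Let $A$ be the compact set of expert trajectories from $\Xi_T$, and let $r=e^{-\alpha T}$. Then
$$\mathbb P^\star(A)\ge1-\delta_1,\qquad\mathbb P^{\pi_\star,\sigma}(A^r)\le\delta_1+o(1).$$
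By (2.1), the discrepancy exceeds $e^{-\alpha T}$ for all large $T$. Since $\alpha$ is arbitrary, this is the claim.

*Smooth imitators.* Repeat this argument with noise level $e^{-c'T}$, where $c<c'<\chi$. By averaging, some realization $(u_t)$ of the inputs has $\max_t|u_t|\le Te^{-c'T}\le e^{-cT}$ and gives $A^r$ probability at most $2\delta_1$. Take $g_t\equiv u_t$.

*Arbitrary imitators.* Take a rate $\chi\in(c,\lambda_1)$ and $0<2\eta<\min\{\rho,\chi\}$. Use Proposition C.2 with $\delta_1$, and choose $R,s$ by (C.1). For $\xi\in G_T$, apply Proposition A.3 along the expert orbit, with $\psi(z)=\Phi(\xi,Vz)$, $\bar z=0$ and $F_t=F$. It shows that inputs of norm at most $Re^{-\chi(T-N)}\le e^{-cT}$ can move $Hy_T$ to any point at distance less than $R/(2\Gamma)$ from $HF^T\xi$.

Choose a translate $\Lambda$ of $s\mathbb Z^k$ with $\mathcal D(H^{-1}\Lambda)=0$. When $\xi\in G_T$, let the imitator steer $Hy_T$ to a nearest point of $\Lambda$, breaking ties by a fixed rule. Its inputs are measurable in $\xi$ by uniqueness in Proposition A.3. Otherwise let it play $\pi_\star$.

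Then $Hy_T\in\Lambda$ with probability at least $1-\delta_1$. Under the expert, $x_T\sim\mathcal D$. So there is $r_0>0$, independent of $T$, such that $\operatorname{dist}(Hx_T,\Lambda)>r_0$ with probability at least $1-\delta_1$. The discrepancy is therefore at least the constant $r_0/\|H\|$. ∎

### C.4 Proof of Theorem 4.6

By Proposition 3.3, $\kappa>0$. Put $\delta=1/10$, $\sigma=e^{-3\kappa T/4}$ and $r=e^{-\alpha T}$. Let $L\ge2$ be a Lipschitz constant of $F$ on $X$, and choose $a\in(0,1)$ with $2a\log L<\kappa/4$.

*Step 1: a kick.* Apply Proposition C.3 with $c=3\kappa/4$, a rate $\chi\in(c,\kappa)$, tolerance exponent $\alpha/2$, probability $\delta/4$, and zero inputs from time $N$ on. By averaging, there is a fixed $u=(u_0,\dots,u_{N-1})$ with $|u|\le T\sigma$ and the following property. For all $\xi$ outside a set of measure $\delta/2$, the trajectory driven by $u$ is at distance more than $2r$ from every expert trajectory starting in $\Xi_T$. We call it the *kicked* trajectory.

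*Step 2: distinguishable groups.* Consider a grid of cubes. For almost every translation of the grid, the mass within distance $\varrho$ of its faces is $O(\varrho)$ as $\varrho\to0$. This follows from the Lebesgue differentiation theorem for the coordinate marginals of $\mathcal D$. Since $h>0$, a sufficiently fine grid of this kind has entropy rate $h'>0$. Put $a'=ah'/2$.

The *itinerary* of $\xi$ lists the cubes that its orbit visits at times $N,\dots,N+\lceil aT\rceil$. By the Shannon–McMillan–Breiman theorem, the itineraries of mass more than $e^{-a'T}$ have total mass $o(1)$. The orbits that come within $T^{-2}$ of a face by time $T$ have mass $O(1/T)$. Remove both sets, and the exceptional set of Step 1, from $\Xi_T$. What remains contains a compact set $\Omega$ of measure at least $1-\delta$.

Let $M\le e^{a'T}$ be a positive integer. Grouping itineraries greedily, partition $\Omega$ into compact sets $C_1,\dots,C_M$, some possibly empty, each of mass at most $2/M$. Expert trajectories from different groups are at least $T^{-2}$ apart at some time in $[N,N+\lceil aT\rceil]$. At each time $t<N$, they are therefore at least $\varsigma:=T^{-2}L^{-N-\lceil aT\rceil}$ apart.

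*Step 3: the demonstrators.* For each $t<N$, mollification gives smooth functions $\varphi_{1,t},\dots,\varphi_{M,t}$ with disjoint supports and $C^2$ norms at most $C\varsigma^{-2}$, such that $\varphi_{j,t}=1$ within $\varsigma/8$ of $F^tC_j$. For $b\in\{0,1\}^M$, set
$$g_t^b=u_t\sum_jb_j\varphi_{j,t}\quad(t<N),\qquad g_t^b=0\quad(t\ge N).$$
By the choice of $a$, for large $T$,
$$\|g_t^b\|_{C^2}\le CT\sigma\varsigma^{-2}\le e^{-\kappa T/2}.$$
The kick moves the first $N$ states by $O(T\sigma)=o(\varsigma)$. So from $\xi\in C_j$, the policy $\pi_\star+g^b$ produces the expert trajectory if $b_j=0$, and the kicked trajectory if $b_j=1$. Write $\mathbb P^b$ for its law.

Suppose that one law $\mathbb Q$ has $\mathsf{disc}_T^\delta\le r$ to both $\mathbb P^b$ and $\mathbb P^{b'}$. Let $C_I$ be the union of the groups with $b_j=0$ and $b_j'=1$, and let $A$ be the set of expert trajectories from $C_I$. Under $b'$, a trajectory from $\Omega$ is either kicked or is an expert trajectory from another group. In both cases it lies outside $A^{2r}$. The triangle inequality and (2.1) give
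$$\mathcal D(C_I)\le\mathbb P^b(A)\le\mathbb P^{b'}(A^{2r})+2\delta\le3\delta.$$
Exchanging $b$ and $b'$ and adding, we obtain
$$\sum_{j:\,b_j\ne b_j'}\mathcal D(C_j)\le6\delta.\tag{C.3}$$

*Step 4: the learner.* Each label depends on at most one bit of $b$, and labels at times $t\ge N$ depend on none. If $mN\le M/8$, the groups whose bits the learner sees have total mass at most $1/4$. The other groups have total mass at least $1-\delta-1/4>6\delta$.

Fix the learner's randomness. Flipping all unseen bits is an involution of $\{0,1\}^M$ that preserves the transcript, and hence the output $\mathbb Q$. By (C.3), the learner succeeds on at most one member of each pair. Averaging over its randomness, it fails with probability at least $1/2$ for some $b$.

Taking $M=\lfloor e^{a'T}\rfloor$ proves (b).

For (a), take $M=\lfloor q\kappa T/4\rfloor$ and $\gamma=2^{-M/q}$. By a volume bound, the unit ball of $\mathbb R^q$ contains $2^M$ points $\theta_b$ at mutual distance at least $\gamma$. Let $\phi$ be a smooth bump supported in the open ball of radius $1/2$, with $\phi(0)=1$. Define
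$$g_t(x,\theta)=\sum_b\phi\Big(\frac{\theta-\theta_b}{\gamma}\Big)g_t^b(x).$$
The resulting class contains every $\pi_\star+g^b$, including $\pi_\star$. For large $T$,
$$\|g_t\|_{C^2}\le C\gamma^{-2}e^{-\kappa T/2}\le C(2/e)^{\kappa T/2}\le e^{-\kappa T/10}.$$
Finally, $m\le q\kappa T/(40N)$ implies $mN\le M/8$ for large $T$. ∎
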